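# A Short Proof of the Three-Way Trade-Off in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weighting methods for multi-objective learning (MOL) train a model together with a vector of objective weights. Chen, Fernando, Ying and Chen analyzed one such method, MoDo, and obtained a trade-off among optimization, generalization and conflict avoidance. Their main theorem gives matching stability bounds and an $O(n^{-1/2})$ generalization error for strongly convex objectives. We give a short, self-contained proof of it. After rescaling, the distances between two runs obey a $2\times2$ linear recursion whose row sums are close to one and whose solution telescopes. The distance between the models is then at most a weighted sum of sampling indicators, and two moments of this sum give stability and generalization. The proof saves a factor of the number of objectives in one term and shows tightness for more step sizes. We also prove the remaining bounds in the trade-off.

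**Keywords:** multi-objective learning, algorithmic stability, Pareto stationarity, dynamic weighting

## 1 Introduction

In MOL, one model is fitted to $M$ objectives using $n$ samples. A fixed average of the gradients may increase some of the objectives. The multiple-gradient descent algorithm (Désidéri, 2012) therefore recomputes the weights at every step, to find a *conflict-avoidant* (CA) direction. Its stochastic variant MoDo updates the model with step size $\alpha$ and the weights with step size $\gamma$, for $T$ iterations.

Chen et al. (2024), cited below as [CFYC], bounded the optimization error, generalization error and CA distance of MoDo. We use the numbering of their long arXiv version. Their central result is Theorem 3.2. For smooth, strongly convex (SC) objectives and $\gamma=O(1/T)$, it states that the stability parameter $\epsilon_{\rm F}$ and the generalization error satisfy

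$$
\epsilon_{\rm F}^2=O\Big(\frac Mn\Big(\alpha+M\gamma+\frac Mn\Big)\Big),\qquad
\epsilon_{\rm F}^2=\Omega\Big(\frac M{n^2}\Big)\text{ in an example},\qquad
\mathbb E R_{\rm gen}=O(n^{-1/2}). \tag{1.1}
$$

This theorem supplies the regime of optimal risk in the trade-off. Its proof passes through nine lemmas, two propositions and two auxiliary theorems. This raises a question.

> **Q:** *Can the coupled updates of MoDo be analyzed as directly as ordinary SGD?*

We show that they can. The proof uses two lemmas, and its only cited ingredient is a textbook characterization of smooth convex functions.

**Technical challenges.** Three difficulties account for most of the earlier proof.

- **C1) Model and weights are coupled.** [CFYC] squares both distances and takes expectations at every step. This requires three tuning parameters and an induction over the whole history. We solve the unsquared recursion along each sample path. In suitable units the model update is a convex combination, so it does not increase the maximum norm.
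- **C2) Stability must control the norm of an average.** [CFYC] uses an argument that replaces two samples at once. Our pathwise bound also gives first-moment stability of order $1/n$, for which one replacement suffices.
- **C3) The lower bound must handle moving, projected weights.** [CFYC] linearizes the projection and diagonalizes a coupled recursion. We place the data and the conflict in different coordinates, so that the weights cancel from the calculation.

## 2 Problem Formulation and Target of Analysis

This section fixes the notation, the error measures and the algorithm, all taken from [CFYC].

### 2.1 Preliminaries

A datum $z$ determines differentiable losses $F_z=[f_{z,1},\dots,f_{z,M}]$ on $\mathbb R^d$, with gradient matrix $\nabla F_z\in\mathbb R^{d\times M}$. For a list $Z$ of data, $F_Z$ is the average of $F_z$ over $Z$. The training set $S=(z_1,\dots,z_n)$ is i.i.d., and the population gradient is $\nabla F=\mathbb E_z\nabla F_z$. The probability simplex $\Delta^M$ has diameter at most $\sqrt2$, and $\Pi$ is the Euclidean projection onto it.

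**Assumption 1.** Every $\nabla f_{z,m}$ is $\ell_{f,1}$-Lipschitz.

**Assumption 2.** Every $f_{z,m}$ is $\mu$-strongly convex, and $\ell_0:=\sup_{z,m}\|\nabla f_{z,m}(x_0)\|<\infty$ at the initial point $x_0$. We put $\kappa=\ell_{f,1}/\mu\ge1$.

**Assumption 3.** Every $f_{z,m}$ is $\ell_f$-Lipschitz.

Assumption 3 replaces Assumption 2 in the nonconvex (NC) case. Finiteness of $\ell_0$ is equivalent to a uniform bound on the minimizers of the losses. [CFYC] uses that bound as the constant $c_{x^*}$ of its Lemma B.3. We state it explicitly because (1.1) fails without it; see Appendix A.3.

Throughout, $\ell_f>0$ denotes any bound on $\|\nabla f_{z,m}(x_t)\|$ valid for all $z,m$ and all iterates of all runs. Assumption 3 or Lemma 3.1 provides one. With $\ell_F=\sqrt M\ell_f$, we have $\|\nabla F_z(x_t)\|_{\rm F}\le\ell_F$ and $\|\nabla F_z(x_t)\lambda\|\le\ell_f$ for $\lambda\in\Delta^M$.

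### 2.2 The stochastic algorithm

Fix $x_0$, $\lambda_0\in\Delta^M$, $\rho\ge0$ and deterministic step sizes $\alpha_t,\gamma_t\ge0$. For $0\le t<T$, MoDo computes

$$
\lambda_{t+1}=\Pi\Big(\lambda_t-\gamma_t\big(\nabla F_{z_{t,1}}(x_t)^\top\nabla F_{z_{t,2}}(x_t)+\rho I\big)\lambda_t\Big),\qquad
x_{t+1}=x_t-\alpha_t\nabla F_{Z_t}(x_t)\lambda_{t+1}.
$$

The samples $z_{t,s}$ are drawn from $S$ with independent uniform indices. Three choices of the batch $Z_t$ appear in [CFYC]:

- (i) $Z_t=(z_{t,3})$, in its appendix;
- (ii) $Z_t=(z_{t,1},z_{t,2})$, in its pseudocode;
- (iii) $Z_t=(z_{t+1,1},z_{t+1,2})$, in its displayed update.

Section 3.1 covers all three. Section 3.2 needs an unbiased weight update, as do the corresponding proofs in [CFYC], and covers (i) and (ii).

### 2.3 Error decomposition

The Pareto stationarity (PS) population risk, optimization error and generalization error are

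$$
R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad
R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|,\qquad
R_{\rm gen}=R_{\rm pop}-R_{\rm opt}.
$$

Put $g(x,z)=\nabla F_z(x)-\nabla F(x)$. Since $\|\lambda\|\le1$ on the simplex,

$$
|R_{\rm gen}(x_t)|\le\|D\|_{\rm F},\qquad D:=\frac1n\sum_{i=1}^n g(x_t,z_i). \tag{2.1}
$$

Let $x_t,x_t'$ be the iterates on datasets $S,S'$ that differ in at most one entry, computed with the same indices. Write $\mathbb E_A$ for expectation over the indices. The *MOL uniform stability* at time $t$ is defined by

$$
\epsilon_{\rm F}^2=\sup_{S,S',z}\mathbb E_A\|\nabla F_z(x_t)-\nabla F_z(x_t')\|_{\rm F}^2 .
$$

Finally, let $Q_t=\nabla F_S(x_t)$, and let $\lambda_t^*$ minimize $\phi_t(\lambda)=\frac12\|Q_t\lambda\|^2+\frac\rho2\|\lambda\|^2$ over $\Delta^M$. The CA direction distance and CA weight distance are

$$
\mathcal E_{\rm ca}(t)=\big\|\mathbb E_A[\nabla F_{Z_t}(x_t)\lambda_{t+1}-Q_t\lambda_t^*]\big\|^2,\qquad
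\mathcal E_{\rm caw}(t)=\big\|\mathbb E_A[\lambda_{t+1}-\lambda_t^*]\big\|^2 .
$$

## 3 Optimization, Generalization and the Trade-Off

Each theorem below carries the number of its counterpart in [CFYC]. The main result is Theorem 3.2. Its entire proof is in Appendices A.1–A.3.

### 3.1 Generalization and uniform stability

We begin with the bound that needs no convexity.

**Theorem 3.1 (NC case).** *Fix $t\le T$, and suppose $\mathbb E_A\|\nabla F_z(x_t)\|_{\rm F}^2\le G^2$ for all $z$ and $S$.*

*a) $\epsilon_{\rm F}^2\le44\,G^2T/n$.*

*b) For a fixed step size $\alpha\in(0,1]$ and $T\le n$, some smooth Lipschitz objectives have $\epsilon_{\rm F}^2=\Omega(T/n)$ at $t=T$.*

*c) $\mathbb E|R_{\rm gen}(x_t)|\le5G\sqrt{T/n}$. If a gradient bound $\ell_f$ is available, then also $\mathbb E|R_{\rm gen}(x_t)|\le\ell_F(8T/n+n^{-1/2})$.*

The proof is in Appendix A.4. These bounds vanish only for $T=o(n)$. Strong convexity removes this restriction, and the first step is to bound the gradients along the trajectory.

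**Lemma 3.1 (Contraction and bounded iterates).** *Suppose Assumptions 1 and 2 hold and $\alpha_t\le1/\ell_{f,1}$ for all $t$. For every batch $Z$ and $\lambda\in\Delta^M$, the map $x\mapsto x-\alpha_t\nabla F_Z(x)\lambda$ is $(1-\alpha_t\mu)$-Lipschitz. Moreover $\|x_t-x_0\|\le\ell_0/\mu$, so $\|\nabla f_{z,m}(x_t)\|\le(1+\kappa)\ell_0$.*

For the rest of this subsection, let

$$
\alpha_t\le\alpha\le1/\ell_{f,1},\qquad \gamma_t\le\gamma,\qquad \gamma\rho\le2,\qquad C:=\exp(3\kappa\ell_F^2\gamma T). \tag{3.1}
$$

The next lemma is the core of the proof. Each visit to the replaced sample has a small effect, and the effects have a bounded sum even if that sample is visited at every iteration.

**Lemma 3.2 (Pathwise stability).** *Suppose Assumptions 1 and 2 and (3.1) hold. Let $S,S'$ differ only at index $j$, and let $b_k\in\{0,1\}$ indicate that iteration $k$ uses index $j$. For each $t\le T$ there are deterministic numbers $\omega_k$ such that, on every sample path,*

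$$
\|x_t-x_t'\|\le\frac{2\ell_f}{\mu}\sum_{k<t}\omega_kb_k,\qquad
0\le\omega_k\le C(\alpha\mu+\gamma\ell_F^2),\qquad
\sum_{k<t}\omega_k\le C.
$$

**Theorem 3.2 (SC case).** *Suppose Assumptions 1 and 2 and (3.1) hold, and let $t\le T$.*

*a) The stability satisfies*

$$
\epsilon_{\rm F}^2\le64\,C^2\kappa^2\ell_f^2\;\frac Mn\Big(\alpha\mu+M\gamma\ell_f^2+\frac1n\Big).
$$

*b) For every $M$ and $\mu$ there are objectives with $\ell_{f,1}=\mu$ and $\ell_0\le\sqrt2\mu$ such that, whenever $\alpha_k\equiv\alpha$ and $\alpha\mu t\ge1/4$,*

$$
\epsilon_{\rm F}^2\ge\frac{\mu^2}{50}\;\frac Mn\Big(\alpha\mu+\frac1n\Big).
$$

*c) The generalization error satisfies $\mathbb E|R_{\rm gen}(x_t)|\le9\ell_F\sqrt{C\kappa/n}$.*

**Remark 1 (Recovery of the original theorem).** If $\gamma=O(1/T)$, with any implied constant, then $C=O(1)$ and all three claims in (1.1) follow. The last term of the upper bound improves from $M/n$ to $1/n$. Part b) includes the choice $\alpha=1/(4\mu T)$, $t=T$ made in [CFYC].

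In the range treated there, $C$ hides no dependence on $M$. The proof of their Theorem B.1 uses $\gamma T\le\mu^2/(120\ell_F^2\ell_{g,1})$ and $\gamma T\le1/(16\ell_{g,1})$, where $\ell_{g,1}=2\ell_F\ell_{f,1}$. Multiplying these gives $(\kappa\ell_F^2\gamma T)^2\le1/7680$, hence $C<1.04$.

The condition $\gamma\rho\le2$ is also used there, in Lemma B.6. Without it, our proof works with $\gamma\ell_F^2$ replaced by $\gamma(\ell_F^2+\rho)$.

**Remark 2 (Tightness).** If $\alpha\mu T\ge1/4$ and $C=O(1)$, then $\gamma\ell_F^2=O(1/T)=O(\alpha\mu)$. Parts a) and b) therefore match at $t=T$ in $M$, $n$ and $\alpha$ simultaneously. The bounds in (1.1) match, for fixed $M$, only when $\alpha+\gamma=O(1/n)$.

### 3.2 CA distance and optimization error

Here the step sizes are constants $\alpha,\gamma>0$, and the sampling is (i) or (ii). We suppose either Assumptions 1 and 3, or Assumptions 1 and 2 with $\alpha\le1/\ell_{f,1}$. Put

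$$
H=\sqrt M\ell_f^2+\rho,\qquad \nu=\alpha\ell_{f,1}\ell_f^2 .
$$

**Theorem 3.3 (CA direction distance).**

$$
\frac1T\sum_{t<T}\mathcal E_{\rm ca}(t)\le\frac4{\gamma T}+8\sqrt{\frac\nu\gamma}+6\gamma H^2 .
$$

**Theorem 3.4 (CA weight distance).** *If $0<\gamma\rho\le1$, then*

$$
\mathcal E_{\rm caw}(t)\le2(1-\gamma\rho)^t+\frac{\gamma H^2}\rho+\frac{6\sqrt M\,\nu}{\gamma\rho^2}.
$$

**Theorem 3.5 (PS optimization error).** *Let $F_S(x_0)\lambda_0-\inf_xF_S(x)\lambda_0\le c_F$. Then*

$$
\frac1T\sum_{t<T}\mathbb E_AR_{\rm opt}(x_t)^2\le\frac{c_F}{\alpha T}+\frac\nu2+\frac32\gamma H^2+\rho .
$$

*In the SC case, also $\mathbb E_AR_{\rm opt}(x_T)^2\le2\ell_{f,1}c_F(1-\alpha\mu)^T+\kappa\nu+\kappa(\gamma T\ell_FH)^2$.*

The proofs are in Appendices B and C.

**Remark 3.** Compared with [CFYC], Theorem 3.3 has no term $\rho/\gamma$ and no factor $\sqrt M$ in front of $\sqrt{\alpha/\gamma}$. Theorems 3.4 and 3.5 recover the earlier rates, apart from one power of $M$. For bounded $\rho$, the last term of Theorem 3.5 contributes $M\gamma T$ to the unsquared error, whereas [CFYC] states $\sqrt M\gamma T$. Its proof bounds the drift of the weights by $\gamma t$, omitting the factor $H$. We do not claim the smaller power, which is not used in Theorem 3.2 or in the trade-off.

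### 3.3 The three-way trade-off

Fix $M$, take $\rho=O(T^{-1/2})$, and suppose $c_F$ is bounded. The generalization bounds concern a fixed iteration, so we output $x_\tau$ for an independent uniform $\tau\in\{0,\dots,T-1\}$, rather than the empirically best iterate. Adding the bounds above gives

$$
\mathbb ER_{\rm pop}(x_\tau)=O\Big((\alpha T)^{-1/2}+\alpha^{1/2}+\gamma^{1/2}\Big)+
\begin{cases}O(n^{-1/2})&\text{in the SC case with }\gamma=O(1/T),\\ O(\sqrt{T/n})&\text{in general.}\end{cases}
$$

The three regimes of [CFYC, Section 3.3] follow. All entries below are orders of magnitude.

| Case | $\alpha$ | $\gamma$ | $T$ | Risk bound | CA direction bound |
|---|---|---|---|---|---|
| SC | $T^{-1/2}$ | $O(T^{-1})$ | $n^2$ | $n^{-1/2}$ | does not vanish |
| NC or SC | $T^{-1/2}$ | $T^{-1/2}$ | $n^{2/3}$ | $n^{-1/6}$ | does not vanish |
| NC or SC | $T^{-1/2}$ | $T^{-1/4}$ | $n^{4/5}$ | $n^{-1/10}$ | $n^{-1/10}$ |

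With $T=n^{4/5}$, the second bound in Theorem 3.1 c) improves the risk in the middle row to $O(n^{-1/5})$.

## 4 Related Works

**Theory of MOL.** The algorithm, the error measures and the theorems reproved here are due to [CFYC]. We know of no other proof of their Theorem 3.2. Later work improves optimization and CA guarantees for related methods (Zhang et al., 2025; Chen, 2026; Huang and Chen, 2026).

Our one-step estimate (A.3) is essentially the one in [CFYC], whose lower bound also involves a $2\times2$ recursion. The new step is the rescaling and telescoping in Lemma 3.2. The proofs of Theorems 3.4 and 3.5 are condensed versions of theirs, included for completeness. Lipschitz continuity of the regularized weight was used earlier by Fernando et al. (2023).

**Algorithmic stability.** Coupling two runs and using contraction is the method of Hardt et al. (2016). Mean-square stability of SGD was developed by Lei and Ying (2020). Feldman and Vondrák (2019) bound the stability of SGD as a function of the sampled indices, as Lemma 3.2 does for MoDo. Other coupled iterations are treated by Yang et al. (2023) and Lei et al. (2026). Quadratic lower bounds for SGD appear in Zhang et al. (2022), and [CFYC] notes that they apply to identical objectives. Our example extends that reduction to conflicting objectives.

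**From stability to generalization.** [CFYC] follows Lei (2023), who also introduced the sampling-determined viewpoint behind Theorem 3.1. Our proof of Theorem 3.2 c) is instead a vector form of the second-moment argument in Bousquet and Elisseeff (2002, Lemma 9). For high-probability results, see Nguyen-Cung and Nguyen (2026).

**Online learning.** Inequality (B.1) is the basic estimate for online gradient descent (Zinkevich, 2003). The division into blocks in the proof of Theorem 3.3 comes from Besbes et al. (2015). It replaces the auxiliary regularization in [CFYC].

## 5 Conclusions, Limitations, and Future Work

The stability and generalization of MoDo in the SC case follow from one pathwise inequality and two moments of a sum of indicators.

**Limitations.** The constant $C$ is exponential in $\gamma T$. The constant in Theorem 3.2 c) depends on $\kappa$ and a gradient bound, rather than on the gradient variance. As in [CFYC], the trade-off compares upper bounds and is not shown to be unavoidable. We have not revisited their results on other algorithms.

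**Future work.** The proof of Lemma 3.2 makes no use of the distribution of the indices, so it may be useful for other sampling schemes. It does not determine the stability of MoDo when $\gamma T$ is large.

## Appendix A. Bounding the PS Generalization Error

**Organization of proof.** Sections A.1 and A.2 prove the two lemmas, and Section A.3 deduces the main theorem. Section A.4 treats the NC case independently.

### A.1 Proof of Lemma 3.1 – Contraction and bounded iterates

We use the following fact (Nesterov, 2004, Theorem 2.1.5). If $\psi$ is continuously differentiable and

$$
0\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac L2\|y-x\|^2\quad\text{for all }x,y,
$$

then $\nabla\psi$ is $L$-Lipschitz. By smoothness and strong convexity, $\psi(x)=\frac12\|x\|^2-\alpha_tF_Z(x)\lambda$ satisfies this with $L=1-\alpha_t\mu$. Its gradient is the map in the lemma.

This map moves $x_0$ by at most $\alpha_t\ell_0$. Hence

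$$
\|x_{t+1}-x_0\|\le(1-\alpha_t\mu)\|x_t-x_0\|+\alpha_t\ell_0 ,
$$

and $\|x_t-x_0\|\le\ell_0/\mu$ by induction. Assumption 1 gives the gradient bound. ∎

### A.2 Proof of Lemma 3.2 – Pathwise stability

**One step.** Let $\delta_k=\|x_k-x_k'\|$ and $\zeta_k=\|\lambda_k-\lambda_k'\|$. In the model update, change first the model, then the weights, then the data. By Lemma 3.1 and the gradient bounds,

$$
\delta_{k+1}\le(1-\alpha_k\mu)\delta_k+\alpha_k(\ell_F\zeta_{k+1}+2\ell_fb_k). \tag{A.1}
$$

For $J(x)=\nabla F_{z}(x)^\top\nabla F_{\tilde z}(x)$, iterates $x,x'$ and $\lambda\in\Delta^M$, we have

$$
\|J(x)\|\le\ell_F^2,\qquad
\|(J(x)-J(x'))\lambda\|\le2\ell_F\ell_{f,1}\|x-x'\|,\qquad
\|J(x)\lambda\|\le\ell_F\ell_f. \tag{A.2}
$$

The middle bound follows by changing one factor at a time. In the weight update, $\Pi$ is nonexpansive and $|1-\gamma_k\rho|\le1$. Changing the weights, the model and the data in turn gives

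$$
\zeta_{k+1}\le\zeta_k+\gamma\big(\ell_F^2\zeta_k+2\ell_F\ell_{f,1}\delta_k+2\ell_F\ell_fb_k\big). \tag{A.3}
$$

**Rescaling.** Put $w_k=\ell_F\zeta_k/(2\ell_f)$, $y_k=\mu\delta_k/(2\ell_f)$, $a_k=\alpha_k\mu\le1$ and $c=\gamma\ell_F^2$. Then (A.3) and (A.1) read

$$
w_{k+1}+b_k\le(1+c)(w_k+b_k)+2\kappa c\,y_k,\qquad
y_{k+1}\le a_k(w_{k+1}+b_k)+(1-a_k)y_k .
$$

Let $v_k=(w_k,y_k)^\top$, and let $e_1,e_2$ be the standard basis. Entrywise,

$$
v_{k+1}\le B_kv_k+b_k(B_k-I)e_1,\qquad
B_k=\begin{pmatrix}1&0\\a_k&1-a_k\end{pmatrix}\begin{pmatrix}1+c&2\kappa c\\0&1\end{pmatrix}. \tag{A.4}
$$

Both factors are nonnegative. The first has row sums $1$, and the second has row sums at most $1+3\kappa c$. So every product $P_k=B_{t-1}\cdots B_k$, with $P_t=I$, is nonnegative and has row sums at most $(1+3\kappa c)^T\le C$.

**Telescoping.** Iterating (A.4) from $v_0=0$ gives $y_t\le\sum_{k<t}\omega_kb_k$, where

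$$
\omega_k=e_2^\top P_{k+1}(B_k-I)e_1=e_2^\top(P_k-P_{k+1})e_1 .
$$

The entries of $(B_k-I)e_1=(c,\ a_k+a_kc)^\top$ lie in $[0,\alpha\mu+c]$. The first expression therefore gives $0\le\omega_k\le C(\alpha\mu+c)$. The second gives $\sum_{k<t}\omega_k=e_2^\top P_0e_1\le C$. ∎

### A.3 Proof of Theorem 3.2 – The SC case

**a) Upper bound.** Let $Y=\sum_{k<t}\omega_kb_k$. By Assumption 1 and Lemma 3.2, for every $z$,

$$
\|\nabla F_z(x_t)-\nabla F_z(x_t')\|_{\rm F}\le\sqrt M\ell_{f,1}\|x_t-x_t'\|\le2\kappa\ell_FY. \tag{A.5}
$$

Each iteration uses at most four indices, so $\mathbb E_Ab_k\le4/n$. If $|k-l|\ge2$, then $b_k$ and $b_l$ are independent. For the at most three other values of $l$, use $b_kb_l\le b_k$. This gives

$$
\mathbb E_AY\le\frac{4C}n,\qquad
\mathbb E_AY^2\le(\mathbb E_AY)^2+3\big(\max_l\omega_l\big)\mathbb E_AY\le\frac{16C^2}n\Big(\frac1n+\alpha\mu+\gamma\ell_F^2\Big). \tag{A.6}
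$$

Squaring (A.5) and taking expectations proves a).

**b) Lower bound.** For $x=(u,v)\in\mathbb R^2$ and $z\in[0,1]$, take

$$
f_{z,m}(u,v)=\frac\mu2\Big[(u-z)^2+\Big(v-\frac mM\Big)^2\Big],\qquad x_0=0 .
$$

Let $S=(1,0,\dots,0)$ and $S'=(0,\dots,0)$. Write $a=\alpha\mu$, and let $\bar z_k$ be the mean of $Z_k$. The weights sum to one, so whatever their values,

$$
u_{k+1}=(1-a)u_k+a\bar z_k .
$$

Thus $u_t'=0$ and $u_t=\sum_{k<t}a(1-a)^{t-1-k}\bar z_k$. Here $\bar z_k\in\{0,\frac12,1\}$ has mean $1/n$, so $\mathbb E_A\bar z_k^2\ge1/(2n)$. Also $r:=1-(1-a)^t\ge1-e^{-1/4}>1/5$. Jensen's inequality gives the first bound below, and dropping the nonnegative cross terms gives the second:

$$
\mathbb E_Au_t^2\ge\frac{r^2}{n^2}\ge\frac1{25n^2},\qquad
\mathbb E_Au_t^2\ge\frac1{2n}\sum_{k<t}a^2(1-a)^{2k}\ge\frac{ar}{4n}\ge\frac a{20n}.
$$

Since $\epsilon_{\rm F}^2\ge M\mu^2\,\mathbb E_Au_t^2$, averaging the two bounds proves b).

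If $z$ ranged over $\mathbb R$, scaling the replaced sample would give $\epsilon_{\rm F}=\infty$. This shows why $\ell_0<\infty$ is needed.

**c) Generalization.** Fix $i$, and form $S'$ by replacing $z_i$ with an independent copy. Let $D'$ be the matrix (2.1) for the run on $S'$. The sample $z_i$ is independent of $(x_t',D')$, and $\mathbb E_zg(x,z)=0$. Hence $\mathbb E\langle g(x_t',z_i),D'\rangle=0$, and so

$$
\mathbb E\langle g(x_t,z_i),D\rangle=\mathbb E\langle g(x_t,z_i)-g(x_t',z_i),D\rangle+\mathbb E\langle g(x_t',z_i),D-D'\rangle .
$$

Both $D$ and $g(x_t',z_i)$ have norm at most $2\ell_F$. By (A.5),

$$
\|g(x_t,z)-g(x_t',z)\|_{\rm F}\le4\kappa\ell_FY,\qquad
\|D-D'\|_{\rm F}\le4\kappa\ell_FY+\frac{2\ell_F}n,
$$

where the last term accounts for the replaced summand. Averaging over $i$ and using (A.6),

$$
\mathbb E\|D\|_{\rm F}^2\le2\ell_F\Big(8\kappa\ell_F\cdot\frac{4C}n+\frac{2\ell_F}n\Big)\le\frac{68\,C\kappa\ell_F^2}n .
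$$

Now (2.1) and Jensen's inequality prove c). ∎

### A.4 Proof of Theorem 3.1 – The NC case

Let $\mathbf i=(i_1,\dots,i_N)$ list the indices drawn, where $2\le N\le4T$. Let $\mathcal I$ be the set of its entries.

**a)** Let $S,S'$ differ at $j$, fix $z$, and put $W(\mathbf i)=\|\nabla F_z(x_t)\|_{\rm F}^2$ for the run on $S$. We claim that

$$
\mathbb E_A\big[W(\mathbf i)\mathbf 1_{j\in\mathcal I}\big]\le eNG^2/n. \tag{A.7}
$$

The same bound then holds on $S'$. The two runs agree unless $j\in\mathcal I$, so $\epsilon_{\rm F}^2\le4eNG^2/n\le44G^2T/n$.

If $W\le G^2$ surely, (A.7) is a union bound. To obtain it from the moment hypothesis alone, let a random map $\pi$ send each index independently to $j$ with probability $1/N$, and fix it otherwise. The hypothesis for the datasets $(z_{\pi(1)},\dots,z_{\pi(n)})$ gives $\mathbb EW(\pi(\mathbf i))\le G^2$.

Fix a sequence $\mathbf k$ with $k_s=j$ for some $s$, and let $\mathcal J$ be the set of its entries other than $j$. Then $|\mathcal J|\le N-1$. The following independent events together imply $\pi(\mathbf i)=\mathbf k$:

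- $\pi$ fixes each element of $\mathcal J$, with probability at least $(1-1/N)^{N-1}\ge1/e$;
- $i_r=k_r$ for all $r\ne s$, with probability $n^{1-N}$;
- $i_s\notin\mathcal J$ and $\pi(i_s)=j$, with probability at least $\frac1n\big(1+\frac{n-N}N\big)=\frac1N$.

Hence $\mathbb P(\mathbf i=\mathbf k)\le\frac{eN}n\mathbb P(\pi(\mathbf i)=\mathbf k)$. Multiplying by $W(\mathbf k)$ and summing over such $\mathbf k$ proves (A.7).

**b)** Take $f_{z,m}(x)=-z\sin x$ for $z\in[0,1]$, with $x_0=0$ and $S,S'$ as in Section A.3 b). Then $x_k'=0$, while $x_{k+1}=x_k+\alpha\bar z_k\cos x_k$ is nondecreasing and stays in $[0,\pi/2]$. With probability at least $1-e^{-T/n}\ge T/(2n)$, some batch contains the sample $1$, and then $x_T\ge\alpha/2$. Testing at $z=1$ gives

$$
\epsilon_{\rm F}^2\ge M\big(1-\cos\tfrac\alpha2\big)^2\frac T{2n}.
$$

**c)** Split the sum $D$ in (2.1) according to whether $i\in\mathcal I$. Given $S$, Cauchy–Schwarz yields

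$$
\mathbb E_A\big[\mathbf 1_{i\in\mathcal I}\|g(x_t,z_i)\|_{\rm F}\big]\le2G\sqrt{N/n}.
$$

With bounded gradients, the left side is at most $2\ell_FN/n$. Given $\mathbf i$ and the sampled data, the terms with $i\notin\mathcal I$ are independent and centered. Their contribution to $D$ thus has second moment at most $G^2/n$, or $\ell_F^2/n$ with bounded gradients. Adding the two parts proves both bounds. ∎

## Appendix B. Bounding the CA Distance

Fix $S$, and let $\mathbb E_t$ condition on the iterations before $t$. The weight update is a projected step along an unbiased estimate of $\nabla\phi_t(\lambda_t)$ of norm at most $H$. Expanding the square gives, for every $\lambda\in\Delta^M$ determined by the past,

$$
\mathbb E_t\|\lambda_{t+1}-\lambda\|^2\le\|\lambda_t-\lambda\|^2-2\gamma\langle\nabla\phi_t(\lambda_t),\lambda_t-\lambda\rangle+\gamma^2H^2. \tag{B.1}
$$

Since $\|\lambda_{t+1}-\lambda_t\|\le\gamma H$, we also have

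$$
\mathbb E_t[\nabla F_{Z_t}(x_t)\lambda_{t+1}]=Q_t\lambda_t+r_t,\qquad \|r_t\|\le\min\{2\ell_f,\gamma\ell_FH\}. \tag{B.2}
$$

In particular, $\ell_f\|r_t\|\le\gamma H^2$ and $\|r_t\|^2\le2\gamma H^2$.

### B.1 Proof of Theorem 3.3 – CA direction distance

Let $\Gamma_t=\phi_t(\lambda_t)-\phi_t(\lambda_t^*)$. Expanding the quadratic $\phi_t$ at its constrained minimizer gives $\|Q_t(\lambda_t-\lambda_t^*)\|^2\le2\Gamma_t$. With (B.2), this yields $\mathcal E_{\rm ca}(t)\le4\,\mathbb E\Gamma_t+4\gamma H^2$.

Each step moves the model by at most $\alpha\ell_f$, so $|\phi_{t+1}-\phi_t|\le\nu$ on $\Delta^M$. For $s\le t$, convexity therefore gives

$$
\Gamma_t\le\phi_t(\lambda_t)-\phi_t(\lambda_s^*)+2(t-s)\nu\le\langle\nabla\phi_t(\lambda_t),\lambda_t-\lambda_s^*\rangle+2(t-s)\nu .
$$

Cut the iterations into at most $T/K+1$ consecutive blocks of length at most $K$. On the block starting at $s$, sum (B.1) with $\lambda=\lambda_s^*$, and use $\|\lambda_s-\lambda_s^*\|^2\le2$. Adding over the blocks,

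$$
\frac1T\sum_{t<T}\mathbb E\Gamma_t\le\frac1{\gamma T}+\frac1{\gamma K}+\frac{\gamma H^2}2+(K-1)\nu .
$$

Take $K=\lceil(\gamma\nu)^{-1/2}\rceil$. ∎

### B.2 Proof of Theorem 3.4 – CA weight distance

Add the optimality conditions for $\lambda_t^*$ and $\lambda_{t-1}^*$. Strong convexity of $\phi_t$ and (A.2), averaged over the data, give

$$
\rho\|\lambda_t^*-\lambda_{t-1}^*\|\le\|(Q_t^\top Q_t-Q_{t-1}^\top Q_{t-1})\lambda_{t-1}^*\|\le2\sqrt M\nu .
$$

Since the simplex has diameter at most $\sqrt2$,

$$
\|\lambda_t-\lambda_t^*\|^2\le\|\lambda_t-\lambda_{t-1}^*\|^2+6\sqrt M\nu/\rho .
$$

For $\lambda=\lambda_t^*$, the inner product in (B.1) is at least $\rho\|\lambda_t-\lambda_t^*\|^2$. Thus $q_t=\mathbb E\|\lambda_{t+1}-\lambda_t^*\|^2$ satisfies

$$
q_t\le(1-\gamma\rho)q_{t-1}+\gamma^2H^2+6\sqrt M\nu/\rho,\qquad q_0\le2 .
$$

Iterate, and use $\mathcal E_{\rm caw}(t)\le q_t$. ∎

## Appendix C. Bounding the PS Optimization Error

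**Proof of Theorem 3.5.** Let $h=F_S\lambda_0-\inf F_S\lambda_0$. By smoothness and (B.2),

$$
\mathbb E_th(x_{t+1})\le h(x_t)-\alpha\langle Q_t\lambda_0,Q_t\lambda_t\rangle+\alpha\gamma H^2+\alpha\nu/2 .
$$

Add $\alpha/(2\gamma)$ times (B.1) with $\lambda=\lambda_0$, and note that

$$
\langle\nabla\phi_t(\lambda_t),\lambda_t-\lambda_0\rangle\ge\|Q_t\lambda_t\|^2-\langle Q_t\lambda_0,Q_t\lambda_t\rangle-\rho .
$$

The cross terms cancel. Hence $V_t=h(x_t)+\frac\alpha{2\gamma}\|\lambda_t-\lambda_0\|^2\ge0$ satisfies

$$
\mathbb E_tV_{t+1}\le V_t-\alpha\|Q_t\lambda_t\|^2+\alpha\big(\tfrac\nu2+\tfrac32\gamma H^2+\rho\big).
$$

Summing proves the first bound, because $V_0\le c_F$ and $R_{\rm opt}(x_t)\le\|Q_t\lambda_t\|$.

For the second bound, $\|\lambda_{t+1}-\lambda_0\|\le\gamma TH$. The conditional mean in (B.2) is therefore within $\beta=\gamma T\ell_FH$ of $\nabla h(x_t)$. Using smoothness, Young's inequality and $\|\nabla h\|^2\ge2\mu h$,

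$$
\mathbb E_th(x_{t+1})\le h(x_t)-\frac\alpha2\|\nabla h(x_t)\|^2+\frac\alpha2(\beta^2+\nu)\le(1-\alpha\mu)h(x_t)+\frac\alpha2(\beta^2+\nu).
$$

Iterate, and use $R_{\rm opt}^2\le\|\nabla h\|^2\le2\ell_{f,1}h$. ∎
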